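# Exact Learning of Sigmoid Nets Is Unsolvable in Real Number Models with Smooth Operations of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning on real data in extensions of the Blum-Shub-Smale model. A machine may use semialgebraic operations with any number of arguments and piecewise smooth operations with at most $k$ arguments. It has no time limit. Three unconditional results are proved for nets whose first hidden units read at least $k+2$ inputs.

First, consider one neuron with a transcendental analytic activation function and unknown output scale and offset. If its weights and stimuli have a joint density, a machine with piecewise analytic operations predicts a new response exactly with probability zero, however many examples it sees. Second, loading is undecidable for every layered net with logistic hidden units and a linear sum output. Third, loading is undecidable for a two-unit net with Boolean responses.

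It follows that $P\ne NP$, and that quantifier elimination fails, in every such model that can evaluate a transcendental analytic function.

## 1 Introduction

Zhang [22] carried Judd's loading problem [9] into the real number model of Blum, Shub and Smale [3]. He showed that it is $NP$-complete there for nets of linear sum and linear threshold units. Analogous results for rational data appear in [1] [2]. All the units in these results are semialgebraic, so loading can at least be decided.

The logistic function $\sigma(t)=1/(1+\exp(-t))$ is not semialgebraic. For rational data, Macintyre and Sontag [12] showed that logistic nets have a decidable loading problem if Schanuel's conjecture holds. Hankala et al. [7] showed that their training problem is decidable exactly when the theory of the real exponential field is. For real data, an arithmetic machine cannot even evaluate the net, as noted in [2]. The natural remedy is to give the machine more operations. We ask whether any reasonable choice of operations is enough.

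Van den Dries [4] proved that adding everywhere defined analytic functions to the real field destroys quantifier elimination, unless they are all semialgebraic. Prunescu [14] proved $P\neq NP$ for various analytic expansions. Van den Dries's theorem does not cover operations such as the logarithm or functions defined by cases, and these can change the answer. Van den Dries, Macintyre and Marker [5] proved that quantifiers *can* be eliminated with $\exp$, $\log$ and the restricted analytic functions of all arities. So each logistic loading problem of a fixed size is decided by some finite set of piecewise analytic operations.

This paper shows that the arity of those operations must grow with the number of inputs. With $d\geq3$ inputs, piecewise smooth operations of at most $d-2$ arguments cannot decide loading for a layered logistic net with a linear sum output (Theorem 9). Hence no finite set of such operations works in all dimensions. With piecewise analytic operations, exact learning also fails on average and for any form of hypothesis (Theorem 8). Hardness results of that kind usually rest on cryptographic assumptions [10]. Here none is needed.

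The question is related to Hilbert's thirteenth problem [8], which concerns superpositions of functions of few variables. Hilbert and Vitushkin [20] obtained functions without analytic or smooth superpositions by counting arguments. Ostrowski [13] gave an explicit function that cannot be built from algebraic functions and analytic functions of one variable. Stepanova [17] gave differentially algebraic functions that cannot be built from addition and analytic functions of one variable. Corollary 5 gives an explicit example for every arity, with smooth functions and algebraic functions both allowed.

Our induction along a tower of differential fields follows the tradition of Liouville and Rosenlicht [16]. Lemma 1 uses Kronecker's test for rationality, and Lemma 2 uses the shortest relation argument of differential algebra [11]. The intermediate problem of Section 3.1 resembles Regev's learning with errors [15].

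## 2 The Loading Problem in Extended Real Number Models

*Smooth* means $C^\infty$, and *analytic* means real analytic. An analytic function $g$ on a connected open set is *algebraic* if $Q(x,g(x))=0$ for some nonzero real polynomial $Q$. Otherwise it is *transcendental*. A set is *null* if it has Lebesgue measure zero, and *meager* if it is a countable union of nowhere dense sets. By Baire's theorem a nonempty open set is not meager.

A partial function $g$ is *piecewise smooth* if its domain is a countable union of sets

$$\{x\in V:\rho(x)=0\},\tag{1}$$

where $V$ is open, $\rho$ is smooth on $V$, and $g$ agrees on the set (1) with a function $c$ that is smooth on $V$. It is *piecewise analytic* if all the functions $\rho$ and $c$ are analytic. Examples are $\exp$, $\log$, $\sin$, the integer part, and every function on the integers. By analytic cell decomposition [6], every function definable from $\exp$ and restricted analytic functions is also piecewise analytic.

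A *machine* is a computation tree, possibly infinite. Each node applies an operation to inputs, real constants and earlier results, or branches three ways on the sign of such a number, or halts with an output. For each input length, a program in the model of [3] unrolls into such a tree.

Let $k\ge1$. In a *$k$-machine*, every operation is either

- semialgebraic, with any number of arguments, or
- piecewise smooth, with at most $k$ arguments.

The machine is *analytic* if the operations of the second kind are piecewise analytic. Operations of the first kind include arithmetic and the exact solution of polynomial systems. We use Tarski's theorem [18] that every set definable in the ordered field of reals is described by signs of polynomials.

A *task* with $m$ items is a pair $(X,y)$. The rows $x_1,\dots,x_m\in\mathbb R^d$ of $X$ are the stimuli, and the entries of $y\in\mathbb R^m$ are the responses. We keep the two problems of [22]. For a given architecture, *loading problem 1* is:

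**Instance:** A task $(X,y)$.

**Question:** Are there weights with which the net outputs $y_i$ on $x_i$ for every $i$?

If there are, the task is *loadable*. *Loading problem 2* is to find such weights for a loadable task. Biases count as weights.

Our basic architecture is the *scaled neuron*, one unit with activation function $\varphi$ followed by one linear sum unit. It computes

$$f_W(x)=v\,\varphi(w\cdot x+w_0)+v_0,\qquad W=(w,w_0,v,v_0).$$

We write $f_W(X)$ for the vector of its responses to the rows of $X$.

## 3 Unsolvability of Loading Problem

### 3.1 Linear Equations and Superpositions

Fix integers $n>k$ and $m\ge1$. Let $e:\Omega\to\mathbb R^m$ be an analytic map on a connected open subset of a Euclidean space. Assume that its components are algebraically independent over $\mathbb R$.

A *state* is a triple $h=(A,s,\omega)$ with $A\in\mathbb R^{m\times n}$, $s\in\mathbb R^n$ and $\omega\in\Omega$. A $k$-machine $M$ receives the input

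$$p(h)=(A,b),\qquad b=As+e(\omega).\tag{2}$$

For large $m$ these inputs form a very thin set. We show that $M$ cannot tell a typical one from its neighbors.

Let $\mathbb F$ be the countable field generated by the constants of $M$ and the coefficients that define its semialgebraic operations. A *primitive* is a function $\rho$ or $c$ from the description (1) of an operation of $M$, or a partial derivative of such a function, of any order. A *root branch* is a continuous choice of a simple real root of a monic polynomial whose coefficients range over an open box with rational corners. Root branches are analytic.

A *term* is a function of $p=(A,b)$ built from its coordinates and elements of $\mathbb F$ by arithmetic, primitives and root branches. There are countably many terms, and each is smooth on an open domain.

A state $h_0$ is *generic* if the following holds for every polynomial $F(p,s)$ in $s$ whose coefficients are terms:

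> If $h\mapsto F(p(h),s)$ is defined and zero at $h_0$, then it is zero near $h_0$.

For each $F$ the exceptions form a nowhere dense set. So the nongeneric states form a meager set. If $M$ is analytic they also form a null set, because a nonzero analytic function on a connected open set has a null zero set.

Fix a generic state $h_0=(A_0,s_0,\omega_0)$, and put $p_0=p(h_0)$. A field $K$ of germs of terms at $p_0$ is *good* if

1. it contains $\mathbb F$ and the coordinates of $p$,
2. it is closed under partial derivatives, and
3. the coordinates of $s_0$ are algebraically independent over the field $K(p_0)$ of values at $p_0$.

A nonzero element of $K$ is invertible, so it does not vanish at $p_0$. By condition 3, $K(s)$ is a field of germs at $(p_0,s_0)$, and its nonzero elements do not vanish there.

We will show that a computation never leaves the good fields. First we need a lemma on rational functions.

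**LEMMA 1.** Let $Z,\Lambda\subseteq\mathbb R^N$ be nonempty open sets, let $z_0\in Z$, and let $\Psi$ be a smooth function on an open subset of $\mathbb R^N$. Assume:

(a) For all $z\in Z$ and $\zeta\in\Lambda$, the function $t\mapsto\Psi(z+t\zeta)$ is defined on $[0,1]$. There it is a quotient of polynomials of degree at most $D$, with nonvanishing denominator.

(b) $\Psi\circ\gamma=0$ for an analytic germ $\gamma$ through $z_0$ whose components are algebraically independent over $\mathbb R$.

Then $\Psi$ vanishes on a neighborhood of $z_0$ that depends only on $Z$ and $\Lambda$.

*Proof:* Let $\widehat\Psi=\sum_i\Psi_i$ be the Taylor series at $z_0$, with $\Psi_i$ homogeneous of degree $i$. For $\zeta\in\Lambda$, the coefficients of the denominator in (a) give a nonzero solution of

$$\sum_{j=0}^D q_j\Psi_{i-j}(\zeta)=0\qquad\text{for all }i>D.\tag{3}$$

The minors of order $D+1$ of this system are polynomials in $\zeta$. They vanish on $\Lambda$, hence identically. So (3) has a nonzero solution in polynomials $q_j(\zeta)$. By taking homogeneous parts, we may assume that each $q_j$ is zero or homogeneous of degree $l+j$, for one integer $l$.

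Then $q=\sum_jq_j$ is nonzero, and (3) says that $q\widehat\Psi$ is a polynomial. By (b) this polynomial vanishes on $\gamma-z_0$, so it is zero. Therefore $\widehat\Psi=0$.

A rational function with zero Taylor series is zero, so $\Psi$ vanishes on the open set $z_0+\Lambda$. Now let $z\in Z$ be such that $z+\zeta\in z_0+\Lambda$ for some $\zeta\in\Lambda$. These points form a neighborhood of $z_0$. The rational function $\Psi(z+t\zeta)$ vanishes for $t$ near 1, and hence at $t=0$. □

**LEMMA 2.** Let $K$ be good, let $u_1,\dots,u_l\in K$ with $l\le k$, and let $c$ be a primitive defined at $(u_1(p_0),\dots,u_l(p_0))$. Then some good field contains $K$ and $c(u_1,\dots,u_l)$.

*Proof:* Let $C$ be the ring of germs generated by $c$ and all its partial derivatives, evaluated at $(u_1,\dots,u_l)$. We claim:

$$\text{every } f\in K(s)[C] \text{ with } f(p_0,s_0)=0 \text{ is the zero germ.}\tag{4}$$

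Given (4), the nonzero elements of $K[C]$ do not vanish at $p_0$. So $K[C]$ has a fraction field consisting of germs of terms. This field is closed under derivatives by the chain rule, and it satisfies condition 3 by (4). Thus it is enough to prove (4).

*Step 1: independent differentials.* Renumber so that $du_1,\dots,du_r$ is a basis over $K$ for the span of $du_1,\dots,du_l$. Write $u=(u_1,\dots,u_r)$. A nonzero minor does not vanish at $p_0$, so these $r$ differentials are independent at $p_0$.

Let $V_i\subseteq\mathbb R^{n+1}$ be spanned by the gradients of $u_1,\dots,u_r$ at $p_0$ with respect to the $i$-th row $(A_i,b_i)$. This space has dimension at most $k$ and is defined over $K(p_0)$. By condition 3 it does not contain $\hat s=(-s_0,1)$.

The space $V_i+\mathbb R\hat s$ meets $\mathbb R^n\times\{0\}$ in dimension at most $k<n$. Hence there is a vector $\xi\in\mathbb R^n$, as short as we please, with

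$$(\xi,0)\notin V_i+\mathbb R\hat s\qquad\text{for all } i.$$

It follows that

$$\text{the components of } u,\ \ b-As_0,\ \ A\xi \text{ have independent differentials at } p_0.\tag{5}$$

Indeed, row $i$ of a linear relation reads $g_i+\mu_i\hat s+\lambda_i(\xi,0)=0$ with $g_i\in V_i$. This forces $\lambda_i=0$ and then $\mu_i=0$. What remains is a relation among $du_1,\dots,du_r$, which must be trivial.

*Step 2: a shortest counterexample.* Suppose (4) fails. Choose a counterexample

$$f=\sum_{a=1}^{L}f_ac_a,\qquad f_a\in K(s),\quad c_a\in C,$$

with $L$ minimal. After dividing by $f_1$ we have $f_1=1$. By genericity, applied to a numerator of $f$,

$$f(p(h),s)=0\quad\text{for all states } h \text{ near } h_0.\tag{6}$$

On the space of all pairs $(p,s)$, use the coordinates $(A,z)$ with $z=(s,\,b-As)$. Let $z_0$ be the value of $z$ at $(p_0,s_0)$. Differentiation in $A_{ij}$ with $z$ held fixed is the vector field

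$$\Delta_{ij}=\frac{\partial}{\partial A_{ij}}+s_j\frac{\partial}{\partial b_i}.$$

It maps $K(s)$ into itself. By (6), $\Delta_{ij}f$ vanishes at $(p_0,s_0)$.

Let $\Delta$ be a $K(s)$-linear combination of the $\Delta_{ij}$ with $\Delta u=0$. Then $\Delta$ kills all of $u_1,\dots,u_l$, and so it kills $C$. Thus $\Delta f=\sum_{a\ge2}(\Delta f_a)c_a$ is a shorter sum that vanishes at $(p_0,s_0)$. By minimality, $\Delta f=0$.

By (5), the matrix of the derivatives $\Delta_{ij}u_a$, $a\le r$, has rank $r$ at $(p_0,s_0)$. By Cramer's rule, the fields $\Delta$ just considered span the tangent spaces to the fibers of the submersion $(u,z)$ near that point. Therefore

$$f=\Psi(u,z)$$

on a neighborhood $O$ of $(p_0,s_0)$, for some smooth function $\Psi$.

*Step 3: the function $\Psi$ is zero.* The germ $f$ is a quotient of polynomials in $s$, of degree at most some $D$, whose coefficients are functions of $p$. Shrink $O$ so that the denominator has no zero in it. Take $\xi$ so short that $(p_0,s_0+t\xi)\in O$ for $0\le t\le1$. For $(p,s,\xi')$ near $(p_0,s_0,\xi)$, put $\zeta=(\xi',-A\xi')$. Then

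$$\Psi(u(p),\,z+t\zeta)=f(p,\,s+t\xi'),\qquad0\le t\le1.$$

The right side is rational in $t$ of degree at most $D$.

By (5), the map $(p,s,\xi')\mapsto(u,z,\zeta)$ is a submersion. Its image therefore contains a product $U\times Z\times\Lambda$ of nonempty open sets, with $u(p_0)\in U$ and $z_0\in Z$. So $\Psi(u,\cdot)$ satisfies Lemma 1(a) for every value $u\in U$, with the same $Z$ and $\Lambda$.

The map $(A,s,\omega)\mapsto(u,s,\omega)$ is also a submersion at $h_0$. By (6), $\Psi(u,s,e(\omega))=0$ for all $(u,s,\omega)$ near $(u(p_0),s_0,\omega_0)$. The components of $\gamma(s,\omega)=(s,e(\omega))$ are algebraically independent, so Lemma 1(b) holds as well.

Hence $\Psi$ vanishes near $(u(p_0),z_0)$. Then $f$ is the zero germ, a contradiction. □

**LEMMA 3.** Let $K$ be good, let $u$ be a tuple from $K$, and let $g$ be a semialgebraic operation of $M$ defined at $u(p_0)$. Then $g(u)$ is defined near $p_0$, and some good field contains both its germ and $K$.

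*Proof:* The number $g(u(p_0))$ is definable over $K(p_0)$, so it is algebraic over that field. Evaluation at $p_0$ identifies $K$ with $K(p_0)$. Let $Q\in K[T]$ correspond to the minimal polynomial of this number.

The root is simple, so a root branch extends it to a germ $\eta$ with $Q(\eta)=0$. Since $Q$ is irreducible, $K[\eta]$ is a field. Implicit differentiation shows that it is closed under derivatives. Condition 3 survives an algebraic extension, so $K[\eta]$ is good.

The graph of $g$ is described by the signs of finitely many polynomials over $\mathbb F$. Evaluated at $(u,\eta)$ they belong to $K[\eta]$, so their signs are constant near $p_0$. Thus $(u,\eta)$ stays on the graph of $g$. □

**THEOREM 4.** Let $n>k$, and suppose that the $k$-machine $M$ halts on the input (2) of a generic state $(A_0,s_0,\omega_0)$. Then it follows the same path on all inputs in a neighborhood of $p_0$ in $\mathbb R^{m\times(n+1)}$. Moreover, none of the numbers it computes from $p_0$ is a coordinate of $s_0$.

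*Proof:* Suppose a polynomial $F(A,b,s)$ over $\mathbb F$ vanishes at $(p_0,s_0)$. By genericity, $F(A,As+e(\omega),s)$ vanishes on an open set of states. Since the components of $e$ are algebraically independent, $F=0$. So $\mathbb F(A,b)$ is a good field.

Now follow the path. Assume that nearby inputs have taken the same path so far, and that the germs of all results lie in a good field.

- At a branching node, the tested germ is either zero or nonzero at $p_0$. Its sign is therefore locally constant.
- At a semialgebraic operation, apply Lemma 3.
- At a piecewise smooth operation $g(u)$, choose a set (1) containing $u(p_0)$. By Lemma 2 we may adjoin $\rho(u)$ and $c(u)$. The germ $\rho(u)$ vanishes at $p_0$, so it is zero. Hence $g(u)=c(u)$ near $p_0$.

The path is finite, so the first assertion follows. The second follows from condition 3. □

The condition $n>k$ cannot be replaced by $n\ge k$. For $n=k=1$ and $e(\omega)=(\omega,\exp\omega)$, the branches of the Lambert function recover $s$.

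**COROLLARY 5.** Let $z(\lambda_1,\dots,\lambda_{k+1},c)>0$ be an analytic solution of

$$\log z+\sum_{i=1}^{k+1}\lambda_i\log(z+i)=c.$$

No $k$-machine computes it on a nonempty open set. In particular, it is nowhere a superposition of smooth functions of $k$ variables and algebraic functions of any number of variables.

*Proof:* Take $n=k+1$, $m=n+1$ and $e(\omega)=(\log(\omega+1),\dots,\log(\omega+n),\log\omega)$. Continuation around the singularities shifts these components independently by multiples of $2\pi\sqrt{-1}$. So they are algebraically independent.

From $(A,b)$, compute $\lambda$ with $A_m+\sum_i\lambda_iA_i=0$, and put $c=b_m+\sum_i\lambda_ib_i$. Then $\omega$ solves the displayed equation. Differentiating that equation in $c$ shows that $z(\lambda,c)$ is a simple root. Hence, on a nonempty open set of states, $(\lambda,c)$ lies in the given open set and $\omega=z(\lambda,c)$.

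A $k$-machine for $z$ would then give $e(\omega)$, and a linear system would give $s$. This contradicts Theorem 4. □

### 3.2 Single Neuron and Prediction

To put the tasks of a neuron in the form (2), we need an independence lemma.

**LEMMA 6.** Let $y$ range over an open box in $\mathbb R^m$ and $(\alpha,\beta)$ over an open box in $\mathbb R^2$. Let each $\psi_i$ be analytic and transcendental on an interval containing all the values $\alpha y_i+\beta$. Then for almost every $y$, the $m$ functions

$$(\alpha,\beta)\mapsto\psi_i(\alpha y_i+\beta)$$

are algebraically independent over $\mathbb R$.

*Proof:* Use induction on $m$, the case $m=0$ being empty. Suppose the assertion fails for $m$. Then for some $D$, the monomials of degree at most $D$ in these functions are linearly dependent for a nonnull set of $y$.

Linear dependence is expressed by the vanishing of determinants of values. These determinants are analytic in $y$, so they vanish identically. Cramer's rule then gives a nonzero polynomial $Q(y;T_1,\dots,T_m)$, with coefficients analytic in $y$, that vanishes identically under $T_i=\psi_i(\alpha y_i+\beta)$.

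Choose such a $Q$ of least degree in $T_m$. This degree is positive by the induction hypothesis. By minimality, $\partial Q/\partial T_m$ does not vanish identically under the substitution. Pick a point $(y,\alpha,\beta)$ where it is nonzero and where $y_1,\dots,y_{m-1}$ make the first $m-1$ functions independent. Freeze these $m-1$ coordinates, and call the tuple of functions $\chi(\alpha,\beta)$. Write $\tau$ for the variable $y_m$ and $\tau_0$ for its chosen value.

Solving $Q=0$ for $T_m$ gives an analytic function $\Theta(\tau,T)$, where $T=(T_1,\dots,T_{m-1})$. Locally,

$$\psi_m(\alpha\tau+\beta)=\Theta(\tau,\chi(\alpha,\beta)).\tag{7}$$

Each $\Theta(\tau,\cdot)$ is algebraic. By implicit differentiation, so is each $\Theta_j=\partial_\tau^j\Theta(\tau_0,\cdot)$.

Fix $\tau\ne\tau_0$ close to $\tau_0$. Taylor expansion in $\tau$ shows that, at every nearby $T$, the differential of $\Theta(\tau,\cdot)$ lies in the span of the $d\Theta_j$. By the Jacobian criterion, $\Theta(\tau,\cdot)$ is algebraic over $\mathbb R(\Theta_0,\Theta_1,\dots)$.

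The substitution $T=\chi(\alpha,\beta)$ is injective on algebraic germs. Indeed, the zeros of a nonzero algebraic germ lie in the zero set of a nonzero polynomial, while the components of $\chi$ are independent. By (7), therefore, $\psi_m(\alpha\tau+\beta)$ is algebraic over the field generated by the functions

$$\alpha^j\,\psi_m^{(j)}(\alpha\tau_0+\beta),\qquad j\ge0.$$

Put $z=\alpha\tau_0+\beta$ and clear denominators. We obtain a nontrivial equation for $\psi_m(z+\alpha(\tau-\tau_0))$ whose coefficients are polynomial in $\alpha$ and analytic in $z$. Fix a value of $z$ at which the equation stays nontrivial. Then $\psi_m$ is algebraic, a contradiction. □

Call a pair $(W,X)$ *regular* if $v\ne0$, $w_d\ne0$, and near each $w\cdot x_i+w_0$ the function $\varphi$ is analytic and transcendental with nonzero derivative.

A machine *notices* $(W,X)$ if it halts on $(X,f_W(X))$, but fails to follow the same path on $(X',f_W(X))$ for some matrices $X'$ arbitrarily close to $X$.

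**LEMMA 7.** Let $d\ge k+2$. Near any regular pair there are analytic coordinates $(y,h)$, ranging over a box and with $y=f_W(X)$, that have the following property. For every $k$-machine and almost every $y$, the values of $h$ that the machine notices form a meager set. If the machine is analytic, they also form a null set.

*Proof:* Put $n=d-1$ and write $X=(A,b)$, where $b$ is the last column. Let

$$s=-\frac{(w_1,\dots,w_n)}{w_d},\qquad\omega=(\alpha,\beta,\kappa,\delta)=\Big(\frac1v,\,-\frac{v_0}{v},\,\frac1{w_d},\,-\frac{w_0}{w_d}\Big).$$

Let $\psi_i$ be the local inverse of $\varphi$ at the $i$-th item. It is transcendental. Locally, the equation $y=f_W(X)$ is equivalent to

$$b=As+e(\omega),\qquad e_i(\omega)=\kappa\,\psi_i(\alpha y_i+\beta)+\delta.$$

So $y$ and $h=(A,s,\omega)$ are analytic coordinates. By Lemma 6, the components of $e$ are algebraically independent for almost every $y$. For such a $y$, regard its entries as constants of the machine. By Theorem 4, no generic state is noticed. □

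**THEOREM 8.** Let $\varphi$ be analytic and transcendental on $\mathbb R$, let $d\ge k+2$, and let $m\geq1$ be arbitrary. Draw $(W,X)$ from any distribution with a density. An analytic $k$-machine that is given $X$ and $f_W(x_1),\dots,f_W(x_{m-1})$ outputs $f_W(x_m)$ with probability zero.

*Proof:* All operations are Borel functions, so the successful pairs form a Borel set. Almost every pair is regular, and countably many boxes from Lemma 7 cover the regular pairs. It is enough to treat one box.

Let $M$ be the given machine. Let $M'$ take the input $(X,y)$, run $M$, and branch on the sign of the output minus $y_m$.

For fixed $y_1,\dots,y_{m-1}$, the output of $M$ is a partial function of $X$. Only countably many of its level sets can have interior points. If $y_m$ is not one of those levels, then $M'$ notices every successful pair with responses $y$.

By Lemma 7, the successful $h$ form a null set for almost every $y$. Fubini's theorem finishes the proof. □

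The theorem applies to the logistic function, tanh, softplus and GELU, among others. By a union over $m$, it covers learners that choose how many examples to read. It also covers learners that return a hypothesis of any form, provided an analytic $k$-machine can evaluate it.

### 3.3 Layered Net and Quantifier Elimination

An architecture *contains a transcendental neuron* if there is a function $\varphi$, analytic and transcendental on an open interval $J$, with the following property. For every $W$, some setting of the net agrees with $f_W$ wherever $w\cdot x+w_0\in J$.

This holds for a fully connected net with one hidden layer and a linear sum output, whenever the activation function is analytic and transcendental on some interval.

It also holds for fully connected layered nets with one or more logistic hidden layers and a linear sum output. Use one unit in each layer and take $\varphi=\sigma\circ\dots\circ\sigma$. This function is strictly increasing and approaches its limit exponentially fast, so it is not algebraic.

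**THEOREM 9.** Let an architecture have $d\ge k+2$ inputs, $N$ adjustable weights, and one real output that is locally Lipschitz in the weights and the stimulus. Suppose it contains a transcendental neuron. For tasks with $m>N$ items:

(a) Every $k$-machine that accepts all loadable tasks also accepts an unloadable one. In particular, no $k$-machine decides loading problem 1.

(b) If a $k$-machine can evaluate the net, then no $k$-machine solves loading problem 2.

*Proof:* For fixed $X$, the loadable $y$ form a locally Lipschitz image of $\mathbb R^N$ in $\mathbb R^m$, which is null. The set of loadable tasks is a countable union of compact sets, so Fubini's theorem applies. It shows that for almost every $y$, almost every $X$ gives an unloadable task.

Take a box from Lemma 7 on which all the numbers $w\cdot x_i+w_0$ lie in $J$. Choose a $y$ that has the property just stated and satisfies the conclusion of Lemma 7. Then choose an $h$ that the machine does not notice.

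The corresponding task $(X,y)$ is loadable, so it is accepted. Hence $(X',y)$ is accepted for all $X'$ near $X$. Almost all of these tasks are unloadable, which proves (a).

For (b), run the supposed algorithm and check its answer on all the items. This machine accepts exactly the loadable tasks, contrary to (a). □

An algebraic analytic function on $\mathbb R$ is semialgebraic. So for $\varphi$ analytic on $\mathbb R$ there are exactly two cases. If $\varphi$ is algebraic, arithmetic and comparisons decide loading for the scaled neuron in every dimension, by Tarski's theorem. If it is transcendental, no collection of piecewise smooth operations of bounded arity does.

**COROLLARY 10.** Add to the ordered field of reals any collection of piecewise smooth operations of bounded arity.

(a) If the resulting machines can evaluate a transcendental analytic function on an interval, then their class $NP$ contains a problem they cannot decide. In particular $P\ne NP$ in that model.

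(b) If such a function is definable in the resulting structure, then the structure does not eliminate quantifiers.

*Proof:* Let $k$ bound the arities, and let $\varphi$ be the function, on the open interval $J$. Put $d=k+2$ and $m=d+4$. Let $L$ be the set of tasks $(X,f_W(X))$ with all $w\cdot x_i+w_0\in J$. It is an analytic image of an open set of smaller dimension, so it is null. The proof of Theorem 9(a) shows that no $k$-machine decides $L$.

In case (a), $L$ is in $NP$, with $W$ as the witness. In case (b), $L$ is definable, and a quantifier-free definition could be evaluated by a $k$-machine. □

For example, the real exponential field does not acquire quantifier elimination when all its definable functions of at most $k$ variables are added to the language, whatever $k$ is.

### 3.4 Threshold Net and Boolean Responses

In Theorem 9 the loadable tasks form a null set. The same obstruction arises in classification, where they do not.

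Consider a net with stimuli $(x,y)\in\mathbb R^d\times\mathbb R$. A logistic unit reads $x$. A threshold unit reads the logistic unit and the last input $y$. It outputs 1 if

$$v\,\sigma(w\cdot x+w_0)+v_0+cy\ge0,$$

and 0 otherwise. All weights are adjustable.

**THEOREM 11.** If $d\ge k+2$, no $k$-machine decides loading problem 1 for this net on tasks with responses in $\{0,1\}$.

*Proof:* Let $\varphi=\sigma$. Let $r$ be the largest number of linearly independent gradients $\nabla_Wf_W(x_i)$, over all $W$ and all stimuli. Put $m=r+1$. By analyticity there is a regular pair $(W^*,X^*)$ at which every $r$ of the $m$ gradients are independent.

By the constant rank theorem, $(W,X)\mapsto(X,f_W(X))$ maps a neighborhood of this pair into a hypersurface $G(X,y)=0$ with $dG\ne0$. Put $\lambda_i=\partial G/\partial y_i$. Differentiating the identity $G(X,f_W(X))=0$ gives

$$\sum_i\lambda_i\nabla_Wf_W(x_i)=0,\qquad\nabla_{x_i}G=-\lambda_i\nabla_xf_W(x_i).$$

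At $(W^*,X^*)$ the vector $\lambda$ is nonzero, since $dG\neq0$. The first equation then makes every $\lambda_i$ nonzero, and the second gives $\nabla_XG\ne0$.

Choose a ball $B$ around $(X^*,f_{W^*}(X^*))$ on which $\nabla_XG\ne0$ and the signs of the $\lambda_i$ are constant. Choose a neighborhood $U$ of $W^*$ such that $(X,f_W(X))$ lies in $B\cap\{G=0\}$ for all $W\in U$ and all $X$ near $X^*$.

*Fixed items.* Let $S$ consist of $0$, the unit vectors $\epsilon_1,\dots,\epsilon_d$, and the points $2\epsilon_d$ and $3\epsilon_d$. For a small $\eta>0$ and each $x\in S$, give the stimulus $(x,f_{W^*}(x)-\eta)$ the response 1. Give $(x,f_{W^*}(x)+\eta)$ the response 0.

These items force $c<0$, and we scale the output weights so that $c=-1$. They then force $|f_W-f_{W^*}|\le\eta$ on $S$.

We claim that for small $\eta$ we may assume $W\in U$. The four values $a_j=f_W(j\epsilon_d)$, $0\le j\le3$, are distinct, because they are so for $W^*$. Consider the fractional linear map that takes $a_0,a_1,a_2$ to $a_1,a_2,a_3$. It is conjugate to multiplication by $\exp w_d$, through the map $t\mapsto v_0+vt/(1+t)$. Its fixed points are therefore $v_0$ and $v_0+v$, and this unordered pair depends continuously on the $a_j$.

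The identity $\sigma(-t)=1-\sigma(t)$ lets us interchange the two fixed points without changing $f_W$. So we may assume that $v$ and $v_0$ are close to their values in $W^*$. Applying $\sigma^{-1}$ to $(f_W-v_0)/v$ at $0,\epsilon_1,\dots,\epsilon_d$ shows the same for $w_0$ and $w$. This proves the claim. Fix such an $\eta$.

*Variable items.* Add the stimuli $(x_i,y_i)$ for $1\le i\le m$, with response 1 if $\lambda_i>0$ and response 0 if $\lambda_i<0$. Suppose $(X,y)$ is near the center of $B$ and the whole task is loadable. Then some $W\in U$ has $\lambda_i(f_W(x_i)-y_i)\ge0$ for all $i$. By the mean value theorem,

$$G(X,y)\le G(X,f_W(X))=0.\tag{8}$$

Now take any pair $(W,X)$ close to $(W^*,X^*)$, and put $y=f_W(X)$. The weights $W$ satisfy the fixed items. Moving each $x_i$ slightly along $\pm\nabla_xf_W(x_i)$ makes them satisfy the variable items as well. On the other hand, an arbitrarily small change of $X$ makes $G(X,y)>0$, and then the task is unloadable by (8).

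So a machine that decides loading, with the fixed items taken as constants, notices every pair near $(W^*,X^*)$. This contradicts Lemma 7. □

## 4 Conclusions

For the units studied in [22], loading is hard but decidable in the real number model. For logistic units it is undecidable, and it stays so when any piecewise smooth operations of bounded arity are added. The obstruction is already present in one neuron with an unknown output scale and offset.

Neither condition on the operations can simply be dropped. If the arity may grow with the size of the task, logistic loading is decidable by [5]. If no regularity is required, functions of one variable together with addition can interleave the digits of the inputs and then decide any set. Corollary 10 says nothing about the purely arithmetic model of [3].

Our results concern exact answers on real data. They do not settle decidability for rational data, and they do not exclude iterations that converge to the right weights. Zhang [22] suggested that approximate solutions, in the sense of information-based complexity [19] [21], are the right setting for practical learning. For the nets and machines considered here, approximation is unavoidable.
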